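# Good Advice on Narrow Graphs: A Tower-Type Lower Bound for Consensus Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** Balcan, Blum and Mansour showed that in consensus games on lines and grids, players who follow optimal advice with any constant probability $\beta>0$, and otherwise best respond, reach the optimum in polynomial time. We ask how far this extends to other path-like graphs. For every fixed $r$ we construct graphs of pathwidth $O(\log^{(r)}n)$, the $r$-fold iterated logarithm, on which the optimal cost is $0$, yet for $\beta\le 2^{-r-8}$ play started at a bad equilibrium keeps cost at least $n/3$ for $2^{n^{1/20}}$ steps with high probability. In the other direction, if indifferent players keep their color, then for fixed pathwidth $k$ and fixed $\beta>0$ play becomes optimal in $O(n\log n)$ steps with high probability. The hidden constant is a tower of exponentials, and it has to be: for $\beta=1/k$, the best possible constant is a tower of height between $\Omega(\log k)$ and $O(k)$.

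## 1 Introduction

In many games, selfish play can settle at an equilibrium far worse than the best one. Balcan, Blum and Mansour [2] proposed a mild remedy. A good joint strategy is announced, and on each turn a player either follows the announcement or best responds. We call the probability of following it the player's *trust*.

For consensus games they proved two positive results. Constant trust above $1/2$ leads to the optimum in $O(n\log^2 n)$ steps on every graph. On lines and grids of fixed dimension, any constant positive trust leads there in polynomial time. They also showed that two linked cliques resist trust below $1/2$ for exponentially long.

The cliques resist because every player averages over a large crowd, and large crowds rarely fluctuate. This suggests that weak advice should succeed whenever the graph has small separators. In a graph of pathwidth $k$, all influence passes through sets of about $k$ players. Such a set follows the advice in unison with probability about $\beta^k$. One might therefore expect the convergence time to be singly exponential in $k$, and hence polynomial up to logarithmic pathwidth.

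We show that this expectation fails by an arbitrary number of exponentials. Best-responding players on a suitable narrow graph carry out hierarchical error correction, and the errors they correct are the moves that follow the advice.

### 1.1 Our Results

Write $\mathrm{Tow}(0,y)=y$ and $\mathrm{Tow}(h+1,y)=2^{\mathrm{Tow}(h,y)}$.

Our main result (Theorem 6) is a family of connected, undirected, unweighted graphs. Each has an equilibrium from which, with high probability, the cost stays at least $n/3$ for $2^{n^{1/20}}$ steps. This happens in either of two regimes:

- pathwidth $O(\log^{(r)}n)$ and trust at most $2^{-r-8}$, for any fixed $r$;
- pathwidth $2^{O(\log^*n)}$ and trust at most $2^{-\log^*n-8}$.

Players may break ties arbitrarily, and may adapt their trust arbitrarily below the stated limit.

We then show that the pathwidth in such examples must grow (Theorem 10). Suppose that trust is at least $\beta$ and that, as in the grid theorem of [2], indifferent players keep their color. Then on graphs of pathwidth $k$, play becomes optimal with high probability within
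$$\mathrm{Tow}\big(k+1,(2k/\beta)^{O(1)}\big)\cdot n\log n$$
steps. The same proof gives $O(n\log n)$ steps at constant trust for bounded treewidth, planar graphs and grids of fixed dimension.

Thus the result for lines extends to every fixed width, but with no elementary bound in terms of $k$ and $1/\beta$. This remains so even if the exponent of $n$ may depend on these parameters (Corollary 7).

### 1.2 Related Work

**Biased majority dynamics:** With constant trust, and up to tie-breaking, this process is the biased majority dynamics of Anagnostopoulos et al. [1]. For constant $\beta<1/2$ they prove an expected absorption time of $e^{\Omega(\Delta)}/n$, where $\Delta$ is the minimum degree. Minimum degree is at most treewidth, so this is superpolynomial only at treewidth $\omega(\log n)$. They also give polynomial upper bounds for cycles and for trees of logarithmic degree. Lesfari, Giroire and Pérennes [6] give further families with exponential absorption time, and a polynomial bound for cubic graphs. We know of no earlier lower bound that is more than singly exponential in the treewidth.

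**Spread of conventions:** For noisy best response, Montanari and Saberi [7] relate convergence time to a variant of cutwidth, and Young [9] shows that close-knit groups speed up adoption. Our upper bound uses the cohesive sets of Morris [8], of which the stable cubes in [2] are an instance. It also uses the idea of deleting a small part of a graph to make its treedepth bounded, studied by Dvořák and Sereni [4].

**Reliable memory in one dimension:** Tsirelson [3] and Gács [5] store information in noisy one-dimensional systems using hierarchies of blocks. We take from their work the method of treating a block as a more reliable cell and sorting faults by scale. Their transition rules are designed for the purpose. Here every player uses majority rule, all influence is mutual, and only the graph can be chosen.

## 2 A Formal Framework

### 2.1 Notation and Definitions

In the *consensus game* on an $n$-vertex graph $G$, each vertex chooses red or blue and pays the number of its neighbors of the other color. The social cost is the sum of these payments, so the optimum is $0$.

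A graph has *pathwidth* at most $k$ if its vertices can be assigned closed real intervals so that adjacent vertices get intersecting intervals and no point lies in more than $k+1$ intervals. Such a graph has treewidth at most $k$ and at most $kn$ edges. Logarithms are base $2$, and $\log^*n$ is the least $r$ with $\log^{(r)}n\le1$.

### 2.2 The Model

The advice is "all blue." At each step a uniformly random player moves. With some probability $p$, its trust, it plays blue. Otherwise it best responds. The value $p$ may depend on the player and on the whole history. Trust is *at most* (or *at least*) $\beta$ if $p\le\beta$ (or $p\ge\beta$) always holds. Constant trust is permitted both in the Smoothly Adaptive model of [2] and in the exploration phase of its Learn-then-Decide model.

We work in continuous time. Each vertex has an independent rate-$1$ Poisson clock, and each ring is one step. A ring carries an independent uniform mark in $[0,1]$, and the player follows the advice if the mark is at most $p$. A ring is *low* if its mark is at most $\beta$. With trust at most $\beta$, every other ring is a best response. With trust at least $\beta$, every low ring produces blue.

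## 3 Narrow Graphs That Resist Advice

**Overview of the Results and Analysis:** The graph is a thick cycle, divided into nested cells at $r$ scales. Each cell has a small group of high-degree vertices, its hub. At every scale, a vertex of the cycle is joined to a hub on its left and a hub on its right. The hubs halve in size from each scale to the next.

At the boundary of a blue stretch, the left and right hubs cancel at scales much shorter than the stretch. The first scale at which both are red outweighs all larger scales together, so it shrinks the stretch.

Hubs are small and often turn blue. However, damaging a cell takes many such failures, which is exponentially unlikely in a power of the cell's length. The cells of the next scale can therefore be exponentially longer.

### 3.1 The Construction

Fix integers $r\ge1$ and $x\ge10^4r$. Set
$$\delta=2^{-r-4},\qquad \beta=\delta/16,\qquad q=256x/\delta^2,\qquad a_j=2^{2r-j}\quad(0\le j\le r).$$
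Let $x_0=x$ and $x_j=\lfloor2^{x_{j-1}/30}\rfloor$. Since $\log y\le y/700$ for $y\ge10^4$, we have
$$x_1\ge2^{4r+20}x,\qquad x_j\ge x_{j-1}^{18},\qquad x_j/60\ge2^{x_{j-1}/60}.\tag{1}$$
Let $D_0=16/\delta^2$, and let $D_j=x_j^{17}$ for $j\ge1$. Then $D_{j-1}\le x_j$.

A *block* is an independent set of $q$ vertices. A *site* consists of $a_0$ consecutively numbered blocks. Arrange $3\prod_{j=1}^r x_j^{17}$ sites in a cycle.

The *$0$-cells* are the sites. For $1\le j\le r$, group the $(j-1)$-cells into runs of $x_j^{17}$. Each run is a *$j$-cell*, and its members are its *children*. There are exactly three $r$-cells.

For $j\ge1$, each $j$-cell $C$ has a *hub* $Z(C)$ of level $j$, made of $a_j$ new consecutively numbered blocks. The *flanks* of $C$ are the hubs of the two $j$-cells adjacent to $C$.

To *join* two sets is to add all edges between them. The edges of $G$ are as follows.

1. Consecutive sites are joined.
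2. For $1\le j\le r$, each site is joined to both flanks of the $j$-cell containing it.
3. Block $b$ of each site in $C$ is joined to block $b'$ of $Z(C)$ whenever $b\equiv b'\pmod{2^r}$.
4. Each vertex of a site has one edge to its own private triangle.

Initially the triangles are blue and all other vertices are red. This is a strict Nash equilibrium. The triangles stay blue forever, because each of their vertices has two blue neighbors and at most one other neighbor.

**Lemma 1** *The graph $G$ is connected, has pathwidth at most $2^{4r+20}x$, and satisfies $\mathrm{Tow}(r,x/60)\le n\le x_r^{18}$. At least $n/5$ of its vertices lie in sites.*

**Proof:** Connectivity is clear. Let $n_0=3a_0q\prod_j x_j^{17}$ be the number of vertices in sites. The triangles have $3n_0$ vertices. The hubs have at most $n_0$, since $\sum_{j\ge1}a_j<a_0$. So $n\le5n_0$. Now $a_0q=2^{4r+16}x$, so (1) gives $15a_0q\le x_1$ and then $n\le x_r^{18}$. It also gives $n\ge x_r\ge\mathrm{Tow}(r,x/60)$.

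For the pathwidth, number the sites from $1$. Give one interval containing all the others to site $1$ and to the hubs adjacent to it. Give each other site $s$ the interval $[s-\frac12,s+\frac12]$. Each other hub is adjacent to a range of sites $s,\dots,s'$ and gets $[s,s']$. At each point we count at most three sites and six hubs per level, hence at most $9a_0q$ vertices. Give the triangles pairwise disjoint tiny intervals inside the intervals of their sites. This adds at most $3$ at any point. ∎

Let $C$ be a $j$-cell with $j<r$. A *backing* of $C$ is a set of hubs formed as follows. Choose a level $i>j$. Take both flanks of the $i$-cell containing $C$, and one flank of the $h$-cell containing $C$ for every $j<h<i$. A backing has at most $r+1$ hubs. For any cell $C$ of level at least $1$, the definition gives two ways to back its children:

- the two flanks of $C$;
- a backing of $C$ together with one flank of $C$.

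A block is *light* if it has at most $2\delta q$ blue vertices. A site or hub is light if all its blocks are. A set *prefers red* if each of its vertices has a strict majority of red neighbors.

**Lemma 2**

*(a) A site prefers red if both adjacent sites are light, or if one adjacent site and all hubs of some backing are light.*

*(b) The hub $Z(C)$ prefers red if, both in $C$ and in one adjacent cell, at most a $\delta$ fraction of the sites are not light.*

**Proof:** (a) A backing of a site has $a_1+\dots+a_{i-1}+2a_i=a_0$ blocks. So in either case the site is joined to $2a_0$ light blocks. Each of its vertices therefore has at least $(1-2\delta)2a_0q=(2a_0-a_r/4)q$ red neighbors. Its degree is
$$\Big(2\sum_{j=0}^ra_j+2^{-r}\sum_{j=1}^ra_j\Big)q+1=(4a_0-a_r-1)q+1\le(4a_0-a_r)q,$$
which is less than twice that number.

(b) Let $C$ contain $L$ sites. A vertex of $Z(C)$ has $a_rq$ neighbors in each site of $C$, and $a_0q$ in each site of the two adjacent cells. Half its degree is $(a_0+a_r/2)qL$. It has at least $(1-3\delta)(a_0+a_r)qL$ red neighbors. This is larger, because $3\delta(a_0+a_r)\le6\delta a_0=3a_r/8$. ∎

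### 3.2 The Main Arguments

Assume throughout that trust is at most $\beta$. Divide time into *$0$-periods* of length $\delta/2$. For $j\ge1$, group the $(j-1)$-periods into runs of $x_j^{11}$. Each run is a *$j$-period*, and its members are its *subperiods*.

A block *misbehaves* in a $0$-period if at least one of the following occurs:

- its vertices have more than $\delta q$ rings;
- its vertices have more than $16x$ low rings;
- it starts with at least $\delta q/2$ blue vertices, and fewer than $32x$ of these ring.

A site or hub is *faulty* in a $0$-period if one of its blocks misbehaves. A hub is *sound* in a $0$-period if it is light throughout. A site is *clean* at an instant if each of its blocks has at most $\delta q$ blue vertices.

For $j\ge1$ we extend these notions recursively.

- A hub of level at least $j$ is *faulty* in a $j$-period if it is faulty in more than $x_j$ subperiods. It is *sound* if it is unsound in at most $3D_0x_j$ subperiods.
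- A $j$-cell is *faulty* in a $j$-period if its own hub is faulty, or if more than $x_j$ of the pairs (child, subperiod) are faulty.
- A $j$-cell is *clean* at an instant if at most $x_j^4$ of its children are unclean.

We first show that faults are rare.

**Lemma 3** *Let $A$ be a fixed set of pairs, each consisting of a $j$-period and either a $j$-cell or a hub of level greater than $j$. The probability that all pairs in $A$ are faulty is at most $2^{-x_j|A|}$.*

**Proof:** Let $j=0$, and condition on the history before a period. The first two counts in the definition of misbehavior are Poisson, with means $\delta q/2$ and $\beta\delta q/2=8x$. The third, when it applies, is binomial with mean at least $(\delta q/2)(1-e^{-\delta/2})\ge57x$. By Chernoff bounds each of the three events has probability at most $e^{-2x}$. So a site or hub is faulty with probability at most $3\cdot4^re^{-2x}\le2^{-x}$. Given the history, these events are independent for distinct sites and hubs. Conditioning period by period proves the case $j=0$.

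For $j\ge1$, a faulty pair is witnessed by $x_j+1$ faulty pairs of the kind covered by the case $j-1$. There are at most $2(x_j^{28})^{x_j+1}$ possible witness sets, and distinct pairs of $A$ have disjoint witnesses. Since $x_j^{28}2^{-x_{j-1}}\le1/2$, the probability is at most
$$\Big(2\big(x_j^{28}2^{-x_{j-1}}\big)^{x_j+1}\Big)^{|A|}\le2^{-x_j|A|}.\qquad∎$$

The next two lemmas are deterministic.

**Lemma 4**

*(a) Suppose a block starts a $0$-period with $b$ blue vertices and does not misbehave. If $b\le\delta q$, it is light throughout. For any $b$, if it prefers red throughout, it ends with at most $\max(\delta q,\,b-q/D_0)$ blue vertices.*

*(b) Let $j\ge1$. If a hub of level at least $j$ prefers red throughout a $j$-period and is not faulty in it, then it is sound in it.*

**Proof:** (a) The first statement follows from the bound on the number of rings. For the second, a vertex that ends blue either had a low ring, or started blue and never rang. If $b\ge\delta q/2$, the final count is at most $b-32x+16x=b-q/D_0$. Otherwise it is at most $\delta q/2+16x\le\delta q$.

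(b) Let $j=1$. By (a), the hub is sound in any fault-free subperiod that immediately follows $D_0$ fault-free subperiods of the same period. This leaves at most $D_0+x_1(D_0+1)\le3D_0x_1$ exceptions. For $j>1$, induction shows that the hub is sound in every subperiod in which it is not faulty. ∎

Call a $j$-cell *healthy* in a $j$-period if it is clean at the start and not faulty. Call it *backed* if it has a backing whose hubs are all sound in that period. Put $\eta_j=\sum_{i=1}^j1/x_i$, so that $\eta_j\le\delta$ by (1).

The key lemma says that cells of every level obey the same rules.

**Lemma 5** *For $0\le j\le r$, the following hold for $j$-cells and $j$-periods.*

*(P1) If a cell is healthy, then at every instant of the period at most an $\eta_j$ fraction of its sites are not light.*

*(P2) If a cell and both adjacent cells are healthy, then it is clean at the end of the period.*

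*(P3) Let $j<r$. If two adjacent cells are healthy and backed, then both are clean at the end of the period.*

*(P4) Let $j<r$, and let $C,C',C''$ be consecutive cells, in either direction. Suppose all three are backed and not faulty in each of $D_j$ consecutive periods. If $C$ and $C'$ are clean at the start, then all three are clean at the end.*

**Proof:** For $j=0$, (P1) is the first part of Lemma 4(a). In (P2) and (P3), Lemma 2(a) shows that the sites in question prefer red throughout, so they end clean by Lemma 4(a). In (P4), the sites $C$ and $C'$ remain healthy by (P3). Hence $C''$ prefers red for $D_0$ periods, and it ends clean by Lemma 4(a).

Now let $j\ge1$, assume the lemma at level $j-1$, and write $y=x_j$.

*Proof of (P1).* Mark the two end children of the cell, the children that start unclean, and the children that are faulty in some subperiod. At most $y^4+y+2$ children are marked. By (P2) at level $j-1$ and induction on $s$, a child at distance more than $s$ from all marked children is clean after $s$ subperiods. So all but
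$$(y^4+y+2)(2y^{11}+1)\le y^{16}$$
of the $y^{17}$ children are healthy in every subperiod. Applying (P1) to these children gives the bound $1/y+\eta_{j-1}=\eta_j$.

Combining (P1) with Lemmas 2(b) and 4(b) gives the following.

**Hub claim.** *If a $j$-cell $C$ and an adjacent cell are healthy in a period, then $Z(C)$ is sound in it.*

The remaining properties rest on one more claim.

**Repair claim.** *Let $I$ be a run of at least $y^{17}$ consecutive $(j-1)$-cells, contained in one $j$-cell or in two adjacent ones. Suppose that in some $j$-period each of these $j$-cells is not faulty, and its children have a common backing made of sound hubs. If at most $2y^4$ members of $I$ start the period unclean, then at most $y^4$ end it unclean.*

To prove this, call a subperiod *bad* if in it some member of $I$ is faulty or some hub of the given backings is unsound. Call it *good* otherwise. By (1), the number of bad subperiods is at most
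$$2y+2(r+1)\cdot3D_0y\le y^2.$$

A *link* is a pair $(u,u+1)$ of adjacent members of $I$. It is *clean* if both members are, and *dirty* otherwise. It is a *seed* if it is the first or last link, or if one of $u-1,\dots,u+2$ is faulty in some subperiod. There are at most $8y+2$ seeds.

In a good subperiod, clean links stay clean by (P3) at level $j-1$. In a bad subperiod, (P2) at level $j-1$ shows that a link ends clean if it is not a seed and both neighboring links start clean.

Suppose then that $g$ links are dirty at some boundary between subperiods. At every later boundary in the period, each dirty link is within distance $y^2$ of a seed or of one of those $g$ links. So the number of dirty links is at most
$$(g+8y+2)(2y^2+1).\tag{2}$$

Initially $g\le4y^4$. Hence at every boundary fewer than $y^7$ links are dirty, and every link is within distance $y^7$ of a clean link.

There are at least $y^{11}-y^2$ good subperiods, forming at most $y^2+1$ runs. One run therefore has length at least $y^8\ge y^7D_{j-1}$. During this run clean links stay clean. By (P4) at level $j-1$, they also spread one position in each direction every $D_{j-1}$ subperiods. So no link is dirty when the run ends.

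Now apply (2) from that moment, with $g=0$. At most $2(8y+2)(2y^2+1)\le y^4$ members of $I$ end the period unclean. This proves the claim.

*Proof of (P2).* By the hub claim, both flanks of the cell are sound. They form a backing of its children. Apply the repair claim to these children.

*Proof of (P3).* Let the cells be $C$ and $C'$. Both their hubs are sound. The sound backing of $C$, together with $Z(C')$, backs the children of $C$. The symmetric statement holds for $C'$. Apply the repair claim to the children of both cells together.

*Proof of (P4).* By (P3), the cells $C$ and $C'$ are healthy in all $D_j$ periods and end clean. So $Z(C)$ and $Z(C')$ are sound in each period. Adding these hubs to the sound backings of $C'$ and $C''$, respectively, gives sound backings for the children of $C'$ and of $C''$.

Let $I_s$ consist of the children of $C'$ and the $s$ nearest children of $C''$. We show that $I_s$ has at most $y^4$ unclean members after $s$ periods. This holds for $s=0$. If it holds for $s$, then $I_{s+1}$ has at most $y^4+1$ unclean members at that time, and the repair claim gives the statement for $s+1$. Taking $s=D_j=y^{17}$ shows that $C''$ ends clean. ∎

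We can now prove the main result.

**Theorem 6** *For all integers $r\ge1$ and $x\ge10^4r$, there is a connected graph with $n\ge\mathrm{Tow}(r,x/60)$ vertices and pathwidth at most $2^{4r+20}x$, and a strict Nash equilibrium of its consensus game, with the following property. Suppose play starts at this equilibrium and trust is at most $2^{-r-8}$. Then, under any tie-breaking rule, with probability at least $1-2^{-n^{1/20}}$ the social cost is at least $n/3$ throughout the first $2^{n^{1/20}}$ steps.*

**Proof:** We use the graph above, whose size and width are given by Lemma 1. Let $K=\lceil2^{x_r/2}\rceil$. By Lemma 3, except with probability $3K2^{-x_r}$, none of the three $r$-cells is faulty in any of the first $K$ $r$-periods.

All three cells start clean, so on this event (P2) shows that they are healthy in all $K$ periods. By (P1), at every instant at least a $1-3\delta\ge29/32$ fraction of the site vertices are red. Each of them disagrees with its triangle, so the cost is at least $2\cdot\frac{29}{32}\cdot\frac n5>\frac n3$.

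An $r$-period has length at least $1$. The number of steps in these $K$ periods is therefore Poisson with mean at least $nK$, and it is at least $K$ except with probability $e^{-K}$. The total failure probability is at most $2^{3-x_r/2}$. Finally, $x_r\ge2^{333}$ gives $x_r/2-3\ge x_r^{9/10}\ge n^{1/20}$. ∎

**Corollary 7**

*(a) For each fixed $r$, the lower bound of Theorem 6 holds on an infinite family of graphs of pathwidth $O(\log^{(r)}n)$, for trust at most $2^{-r-8}$.*

*(b) It also holds on an infinite family of pathwidth $2^{O(\log^*n)}$, for trust at most $2^{-\log^*n-8}$.*

*(c) Suppose that with trust exactly $1/k$, on every graph of pathwidth at most $k$ and from every state, play reaches an optimum within $f(k)\,n^{f(k)}$ steps with probability at least $1/2$. Then $f(k)\ge\mathrm{Tow}(\lfloor\frac15\log k\rfloor-1,\,1)$ for all large $k$.*

**Proof:** For (a), let $x$ grow and note that $x\le60\log^{(r)}n$. For (b), take $x=10^4r$ and note that $r\le\log^*n$.

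For (c), take $r=\lfloor\frac15\log k\rfloor$ and $x=10^4r$. For large $k$, the pathwidth is at most $k$ and $1/k\le2^{-r-8}$. Theorem 6 then forces $n^{2f(k)}\ge2^{n^{1/20}}$. Hence $f(k)\ge\log n\ge\mathrm{Tow}(r-1,1)$. ∎

**Variations:** Theorem 6 allows trust to drop to zero, so it also covers a commitment phase. Suppose players explore with trust $2^{-r-8}$ for at most $\frac12 2^{n^{1/20}}$ steps, and then all commit to best response, switching only when they strictly gain. Each switch lowers the number of bichromatic edges, so play reaches an equilibrium within $n^3$ further steps in expectation. With high probability it therefore ends, permanently, at cost at least $n/3$.

## 4 Graphs of Fixed Width

In this section trust is at least $\beta$, for an arbitrary $\beta\in(0,1]$, and an indifferent best-responding player keeps its color. Call a set *cohesive* if each of its vertices has at least half of its neighbors in the set. A blue cohesive set stays blue forever.

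A *$(d,w)$-forest* of a graph is a partition of its vertices into possibly empty *bags* of size at most $w$, arranged as a rooted forest. Each root-to-leaf path must have at most $d$ bags. Each edge must lie inside a bag or connect a bag to one of its ancestors. Thus having a $(d,1)$-forest means having treedepth at most $d$.

Call $G$ *$(d,w)$-shallow* if every induced subgraph $G[R]$ has a $(d,w)$-forest after the deletion of at most $|R|/8$ edges.

**Lemma 8** *Every graph of pathwidth at most $k$, where $k\ge1$, is $(k+1,\,32k(k+1))$-shallow.*

**Proof:** Consider a finite family of closed intervals that covers no point more than $h$ times. We show by induction on $h$ that we can remove a random subfamily, containing each interval with probability at most $2h/w$, so that the intersection graph of the rest has an $(h,w)$-forest. The case $h=0$ is trivial.

Treat each connected component of the union separately, and cover it greedily. Let $b_0$ be its left end. Let $J_t$ be an interval that contains $b_{t-1}$ and has the largest possible right end, which we call $b_t$. Stop when the component is covered. By this choice, every interval contains at most two of $b_1,b_2,\dots$.

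Pick a uniformly random residue class modulo $w$. Remove all intervals containing a point $b_t$ with $t\ge1$ in that class. Each interval is removed with probability at most $2/w$.

The chosen points cut the component into gaps, and each surviving interval lies in one gap. A gap contains at most $w$ surviving intervals $J_t$, and these form a root bag. The other intervals in the gap cover no point more than $h-1$ times. Apply induction to them, and hang the resulting forest below the root bag. This completes the induction.

Apply this to $G[R]$ with $h=k+1$ and $w=32k(k+1)$. Delete the edges at removed vertices, and make each such vertex its own root bag. The expected number of deleted edges is at most $k|R|\cdot4(k+1)/w=|R|/8$. ∎

**Lemma 9** *Let $G$ be $(d,w)$-shallow. There is a time $\tau\le\mathrm{Tow}(d,(2dw/\beta)^{O(1)})$ with the following property. From any state, let $R$ be the set of vertices that lie in no blue cohesive set. After time $\tau$, the expected number of such vertices is at most $\frac34|R|$.*

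**Proof:** The set $P=V(G)\setminus R$ is blue and cohesive. Let $H$ be $G[R]$ after the promised deletions. It has at most $dw|R|$ edges. Set $\gamma=1/(16dw)$ and $\epsilon=\gamma/(2dw)$.

*Step 1: a large set with some slack.* Given $Q\subseteq R$ and $v\in Q$, call an edge of $G$ at $v$ *friendly* if it goes to $P$ or belongs to $H[Q]$. Call it *hostile* otherwise. Let $s(v)$ be the number of friendly edges at $v$ minus the number of hostile ones.

Start with $Q=R$, and repeatedly remove any vertex with $s(v)\le2\gamma\deg_H(v)-1$. The number of hostile edges, summed over the vertices of $Q$, starts at no more than $|R|/4$ and is never negative. Removing $v$ adds at most $s(v)$ to this sum. So the number of removed vertices is at most
$$|R|/4+2\gamma\sum_{v\in R}\deg_H(v)\le|R|/2.$$
In the final set $Q$, every vertex has $s(v)-2\gamma\deg_H(v)>-1$. By integrality:

$(*)$ If at most $\gamma\deg_H(v)$ friendly edges at $v\in Q$ are discarded, the remaining friendly edges are still at least half of the edges of $G$ at $v$.

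*Step 2: securing bags.* Restrict all bags to $Q$. For a bag $X$, let $\mathrm{Anc}(X)$ be the union of its proper ancestors. Let $\mathrm{Sub}(X)$ be the union of $X$ and its descendants.

Call $X$ *secured* if there is a blue set $S$, with $X\subseteq S\subseteq\mathrm{Sub}(X)$, in which every vertex has at least half of its $G$-neighbors in $S\cup\mathrm{Anc}(X)\cup P$. We call $S$ a *witness*. A secured bag stays secured as long as $\mathrm{Anc}(X)$ stays blue.

Give leaves height $1$, and define
$$T_0=0,\qquad U_i=1+dT_{i-1},\qquad T_i=U_i\big\lceil2(e^{U_i}/\beta)^w\ln(1/\epsilon)\big\rceil.$$
We claim that for each bag $X$ of height at most $i$ and each time $t$, there is an event $E_i(X,t)$ with three properties:

- it is determined by the rings and marks of $\mathrm{Sub}(X)$ during $(t,t+T_i]$;
- it has probability at least $1-\epsilon$;
- if it occurs and $\mathrm{Anc}(X)$ is blue during $[t,t+T_i]$, then $X$ is secured at time $t+T_i$.

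First we note a consequence. Let $X_1,\dots,X_h$ be a downward path of bags of height at most $i$. Say it *$i$-fires from $t$* if all the events $E_i(X_g,t+(g-1)T_i)$ occur. This has probability at least $1-d\epsilon$. If it happens and $\mathrm{Anc}(X_1)$ is blue during $[t,t+dT_i]$, then the bags are secured one after another, and all are secured at time $t+dT_i$.

We prove the claim by induction on $i$. For $i=0$ there are no such bags. For $i\ge1$, split the interval of length $T_i$ into windows of length $U_i$. Call a window $(t',t'+U_i]$ *successful* if both of the following hold.

1. Each vertex of $X$ rings exactly once in the window, and this ring is low and comes by time $t'+1$.
2. For each $v\in X$, at most $\gamma\deg_H(v)$ of its $H$-neighbors $u\in\mathrm{Sub}(X)\setminus X$ are *missed*. Here $u$ is missed if the path from a child of $X$ down to the bag of $u$ does not $(i-1)$-fire from $t'+1$.

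Condition 1 has probability at least $(\beta e^{-U_i})^w$. By Markov's inequality and a union bound, condition 2 fails with probability at most $wd\epsilon/\gamma=1/2$. The two conditions concern disjoint sets of clocks, and different windows are independent. So the event $E_i(X,t)$ that some window succeeds has probability at least $1-\epsilon$.

Suppose $\mathrm{Anc}(X)$ stays blue. In a successful window, $X$ is blue from time $t'+1$ to the end of the window. So at the end, all bags on firing paths are secured. By $(*)$, the union of $X$ and their witnesses is a witness for $X$. This proves the claim.

*Step 3: counting.* Let $\tau=dT_d$. For $u\in Q$, the path from the root to the bag of $u$ $d$-fires from the starting time with probability at least $1/2$. When it does, $P$ and the witnesses along the path form a blue cohesive set containing $u$. Since $|Q|\ge|R|/2$, the bound on the expectation follows.

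For a suitable $Y=(2dw/\beta)^{O(1)}$ with $Y\ge4d$, we have $T_i+1\le2^{Y(T_{i-1}+1)}$. The numbers $z_i=Y^2(T_i+1)$ then satisfy $z_i\le Y^22^{z_{i-1}/Y}\le2^{z_{i-1}}$. Hence $\tau\le z_d\le\mathrm{Tow}(d,Y^2)$. ∎

**Theorem 10** *Suppose trust is at least $\beta$ and indifferent players keep their color. Let $G$ have $n\ge2$ vertices and pathwidth at most $k$, where $k\ge1$. From any state, with probability at least $1-1/n$, all players are blue within*
$$\mathrm{Tow}\big(k+1,(2k/\beta)^{O(1)}\big)\cdot n\log n$$
*steps. For fixed $\beta$, $O(n\log n)$ steps also suffice on graphs of any fixed treewidth, on planar graphs, and on grids of any fixed dimension.*

**Proof:** Let $G$ be $(d,w)$-shallow, and apply Lemma 9 for $\lceil8\log n\rceil$ rounds. The expected number of vertices outside blue cohesive sets is then at most $n^{-2}\le1/(2n)$. Except with probability $1/(2n)$, these rounds contain $O(\tau n\log n)$ steps. Lemma 8 now gives the first statement.

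For the second, it suffices to show that each class is shallow with constant parameters. Dvořák and Sereni [4, Theorem 28 and Corollary 32] prove the following for graphs of fixed treewidth and for planar graphs. For every $a$ there is a $d$ such that each graph in the class has a random vertex set, containing each vertex with probability at most $1/a$, whose removal leaves treedepth at most $d$. These classes are hereditary and have at most $c$ edges per vertex for some constant integer $c$. Taking $a=16c$ shows that they are $(d,1)$-shallow.

Finally, cutting an $m$-dimensional grid into randomly shifted boxes of side $8m$ shows that it is $(1,(8m)^m)$-shallow. ∎

## 5 Conclusions and Future Directions

When indifferent players keep their color, any constant trust leads to the optimum in $O(n\log n)$ steps on graphs of fixed pathwidth. This guarantee deteriorates extremely quickly with the width. For any fixed number of iterated logarithms, a sufficiently small constant trust already fails at that pathwidth.

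**Open questions and future directions**

We have not determined the height of the tower. At trust $1/k$ it lies between $\Omega(\log k)$ and $O(k)$.

Each level of our construction halves the permitted trust. We do not know whether a single constant trust can fail on graphs whose pathwidth grows more slowly than every fixed iterated logarithm.

It would also be interesting to know how narrow a slowly converging graph can be when trust is just below $1/2$.

## References

[1] A. Anagnostopoulos, L. Becchetti, E. Cruciani, F. Pasquale, and S. Rizzo. Biased opinion dynamics: when the devil is in the details. *Information Sciences* 593:49–63, 2022.

[2] M.-F. Balcan, A. Blum, and Y. Mansour. Circumventing the price of anarchy: leading dynamics to good behavior. *ICS*, 2010. Journal version: *SIAM Journal on Computing* 42(1):230–264, 2013.

[3] B. S. Cirel'son (Tsirelson). Reliable storage of information in a system of unreliable components with local interactions. *Lecture Notes in Mathematics* 653, 1978.

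[4] Z. Dvořák and J.-S. Sereni. On fractional fragility rates of graph classes. *Electronic Journal of Combinatorics*, 2020. Numbering as in arXiv:1907.12634.

[5] P. Gács. Reliable cellular automata with self-organization. *Journal of Statistical Physics* 103, 2001.

[6] H. Lesfari, F. Giroire, and S. Pérennes. Biased majority opinion dynamics: exploiting graph $k$-domination. *IJCAI*, pages 377–383, 2022.

[7] A. Montanari and A. Saberi. The spread of innovations in social networks. *PNAS* 107, 2010.

[8] S. Morris. Contagion. *Review of Economic Studies* 67, 2000.

[9] H. P. Young. The dynamics of social innovation. *PNAS* 108, 2011.
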